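# On the Dimension-Free Rate of Convergence of the Variable Metric Algorithm

Claude

*Autonomous unpublished manuscript*

Powell (1971) proved that the variable metric algorithm with exact line searches converges super-linearly on a uniformly convex function whose second derivatives satisfy a Lipschitz condition at the minimum. This paper finds the best rate that can be guaranteed, independently of the number of variables, when the starting matrix is the true inverse Hessian at the minimum. If the scaled initial error $\varepsilon$ is small, then the worst error of the $k$th point lies between $(c\varepsilon)^{b_k}$ and $(C\varepsilon)^{b_k}$. Here $b_k=1,2,3,5,7,10,13,18,\ldots$ is half the number of partitions of $2k$ into powers of two, and the constants depend only on the conditioning. The upper bound comes from an inequality that applies to any positive definite starting matrix. It is also shown that in Hilbert space the R-order of convergence can be one, even for an infinitely differentiable function and an exact starting matrix.

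## 1. The Algorithm and its Rate of Convergence

The variable metric algorithm of Davidon (1959) and Fletcher & Powell (1963) minimizes a function $F(x)$ while building an estimate $H$ of its inverse second derivative matrix. Theorem 4 of Powell (1971) states that the ratio of successive errors tends to zero. Its proof separates two sources of error in $H$: the error of the starting matrix, and the errors that the iterations introduce because $F$ is not quadratic. The first source can be studied on quadratic functions. This paper determines the worst effect of the second, when the number of variables is unrestricted.

The variables lie in $\mathbb R^n$ or in the real Hilbert space $\ell^2$, where "matrix" means bounded operator. We write $g(x)$ and $G(x)$ for the first and second derivatives of $F$. As in Powell's paper, the iteration number $(k)$ is often omitted, a star stands for $(k+1)$, and $\Gamma=H^{-1}$. An iteration moves from $x$ to $x^*=x+\delta$, where

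$$d=-Hg,\qquad \delta=\lambda d,\qquad \gamma=g^*-g, \tag{1}$$

and $\lambda$ minimizes $F(x+\lambda d)$. Thus

$$\lambda>0,\qquad g^{*T}\delta=0,\qquad \delta^T\gamma=\lambda\, g^THg. \tag{2}$$

If a zero gradient occurs, all later points are taken to equal the current one. The original updating formula is

$$H^*=H-\frac{H\gamma\gamma^TH}{\gamma^TH\gamma}+\frac{\delta\delta^T}{\delta^T\gamma}, \tag{3}$$

but we shall work with the BFGS formula

$$H^*=\Pi^TH\Pi+\frac{\delta\delta^T}{\delta^T\gamma},\qquad \Pi=I-\frac{\gamma\delta^T}{\delta^T\gamma}. \tag{4}$$

Both preserve positive definiteness and give $H^*\gamma=\delta$.

Dixon (1972) showed that the two formulae generate the same points, and the argument holds in any dimension. Suppose that the matrix $\hat H$ of the first method differs from the matrix $H$ of the second by a multiple of $dd^T$. Then both methods search along the same line. Because $\Pi^Td=0$, formula (3) gives $\hat H^*=H^*-ww^T/(\gamma^T\hat H\gamma)$, where $w=\Pi^T\hat H\gamma=\Pi^THg^*=-d^*$. Hence the supposition holds again on the next iteration. From now on $H^{(k)}$ denotes the matrix of formula (4), and every result about the points applies to both methods.

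Our answer involves the integers

$$b_1=1,\qquad b_{k+1}=b_k+b_{\lceil k/2\rceil}. \tag{5}$$

The number of partitions of $2k$ into powers of two is $2b_k$, and a theorem of Mahler (1940) gives

$$\log b_k\sim\frac{(\log k)^2}{2\log 2}. \tag{6}$$

So $b_k$ grows faster than every power of $k$, but more slowly than every exponential. Let the starting matrix be exact, and let the initial error, scaled as in Section 2, be a small number $\varepsilon$. Theorems 2 and 3 show that the error $e_k$ of the $k$th point satisfies

$$(c\varepsilon)^{b_k}\le\sup e_k\le(C\varepsilon)^{b_k},\qquad k=1,2,\ldots. \tag{7}$$

The supremum is over all $n$ and all problems that satisfy the conditions of Section 2 with a fixed $K\ge2$, and $c$ and $C$ do not depend on $k$ or $\varepsilon$. Informally, each iteration can add an error of rank two to $H$ while removing only one rank of old error. The errors therefore form a queue, and the progress of iteration $k$ is limited by an error made on iteration $\lceil k/2\rceil$.

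Earlier refinements of Powell's theorem are of three kinds. For fixed $n$, Burmeister (1973) proved $n$-step quadratic convergence, and further estimates are studied by Ritter (1980) and Powell (1984). Such results give no bound that is uniform in $n$. The examples of Yuan (1984), Liu, Li & Wen (2026) and Xu & Hu (2026) limit what can be said about a few consecutive errors, again for fixed $n$.

Secondly, there are bounds of the form $(A/k)^{k/2}$, where $A$ includes a measure of the error in $H^{(1)}$. A bound of this form is implicit in Powell's proof, which shows that the ratios of successive errors are square summable. Explicit versions are given by Rodomanov & Nesterov (2022) and Jin & Mokhtari (2023) for unit steps, and by Jin, Jiang & Mokhtari (2026) for exact line searches. They keep this form when the starting matrix is exact, so in that case they are far from (7).

Thirdly, Winther (1980) bounds the errors of the conjugate gradient method, for quadratic functions on Hilbert space, by means of the eigenvalues of a compact perturbation of the identity. Griewank (1987) proves super-linear convergence of secant methods for non-linear problems when the error in the starting matrix is compact. The idea that the singular values of this error govern the rate belongs to that work. The new feature of our Theorem 1 is that each earlier error $e_j$ acts as two more singular values, and Theorem 3 shows that two is the correct number.

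## 2. The Conditions on F(x), and Three Lemmas

Let $F$ be convex, with continuous second derivatives, and let its least value be attained at $\xi$. The algorithm is invariant under affine changes of variables (Powell, 1971, Lemma 7), so we normalize the problem by $\xi=0$, $F(0)=0$ and $G(0)=I$. An exact starting matrix is then $H^{(1)}=I$. Matrix norms are operator norms.

We assume throughout Sections 2 and 3 that there are constants $K\ge1$ and $L>0$ such that

$$K^{-1}I\preceq G(x)\preceq KI,\qquad \|G(x)-I\|\le L\|x\|\qquad\text{whenever }F(x)\le F(x^{(1)}). \tag{8}$$

The scaled errors are $e_k=L\|x^{(k)}\|$, and $K$ is taken so large that

$$K^{-1}I\preceq H^{(1)}\preceq KI,\qquad e_1\le K. \tag{9}$$

Every calculation covered by Powell's Theorem 4 satisfies these conditions for some $K$ and $L$.

The level set in (8) is convex, and on it we have

$$\frac{\|x\|^2}{2K}\le F(x)\le\frac{K\|x\|^2}{2},\qquad \frac{\|x\|}{K}\le\|g(x)\|\le K\|x\|,\qquad F(x)\le\frac{K\|g(x)\|^2}{2}. \tag{10}$$

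Since the function values decrease, $e_j\le Ke_k$ for all $j\ge k$. Hence the average $Q$ of $G$ over the $k$th step satisfies

$$Q\delta=\gamma,\qquad K^{-1}I\preceq Q\preceq KI,\qquad\|Q-I\|\le Ke_k. \tag{11}$$

We shall also use the identity

$$X=\Pi^TX\Pi+\frac{\delta\delta^T}{\delta^T\gamma}\qquad\text{for every symmetric }X\text{ with }X\gamma=\delta. \tag{12}$$

The first lemma is a version of Powell's Theorems 2 and 3 whose constants do not depend on $n$. Its proof combines the potential function of Byrd & Nocedal (1989) with the eigenvalue argument of Fletcher (1970) and Powell (1971).

**LEMMA 1.** *There are constants $\mu<1$ and $T\ge1$, depending only on $K$, such that*

$$e_{k+1}\le K\mu^ke_1,\qquad T^{-1}I\preceq H^{(k)}\preceq TI. \tag{13}$$

*Proof of Lemma 1.* Let $\Psi\ge0$ be the sum of $t-1-\log t$ over the eigenvalues $t$ of $H^{(1)}\Gamma$. Only finitely many of them differ from one, and initially $\Psi=0$. The inverse of formula (4) is

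$$\Gamma^*=\Gamma-\frac{gg^T}{g^THg}+\frac{\gamma\gamma^T}{\delta^T\gamma},$$

and it multiplies the determinant of $H^{(1)}\Gamma$ by $\delta^T\gamma/\delta^T\Gamma\delta=1/\lambda$. Writing $r=\delta^T\gamma/\|g\|^2$, we obtain

$$\Psi^*-\Psi=\frac{\gamma^TH^{(1)}\gamma}{\delta^T\gamma}-\lambda\frac{g^TH^{(1)}g}{\delta^T\gamma}+\log\lambda\le K^2-\frac{\lambda}{Kr}+\log\lambda\le K^2+\log(Kr). \tag{14}$$

Therefore the geometric mean of the first $k$ values of $r$ is at least $K^{-1}\exp(-K^2)$, and so is their arithmetic mean. By (2), (8), (10) and (11),

$$F(x)-F(x^*)\ge\frac{\|\delta\|^2}{2K}\ge\frac{r\|g\|^2}{2K^2}\ge\frac{r}{K^3}F(x).$$

Hence $F(x^{(k+1)})\le\mu^{2k}F(x^{(1)})$, where $\log\mu=-\frac12K^{-4}\exp(-K^2)$. This gives the first assertion.

By (11), both $\|Q\|$ and $\|Q^{-1}\|$ are at most $s=1+K^2e_k$. If $t^{-1}I\preceq H\preceq tI$, then

$$(ts)^{-1}Q^{-1}\preceq H\preceq ts\,Q^{-1}.$$

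Formula (4) and identity (12), with $X=Q^{-1}$, show that $H^*$ satisfies the same two inequalities. Hence $(ts^2)^{-1}I\preceq H^*\preceq ts^2I$. The first assertion bounds $\prod(1+K^2e_k)^2$ in terms of $K$, which completes the proof.

The second lemma is algebraic and does not refer to $F$. It describes the freedom that is available on one iteration.

**LEMMA 2.** *Let $H$ be positive definite, let $g\ne0$, and let $q=d/\|d\|$. Partition vectors and matrices according to $q$ and its orthogonal complement. If equations (1), (2) and (4) hold, then*

$$H-I=\begin{pmatrix}a&v^T\\ v&S\end{pmatrix},\qquad H^*-I=\begin{pmatrix}\alpha&u^T\\ u&S\end{pmatrix}, \tag{15}$$

*with the same block $S$, and*

$$d^*=\chi\|d\|\begin{pmatrix}\tau\\ u-v\end{pmatrix},\qquad \chi=q^T\Gamma q,\qquad \tau=-\frac{\gamma^T(u-v)}{\gamma^Tq}. \tag{16}$$

*Conversely, if $H^*$ is any positive definite matrix of the form (15), then (1), (2) and (4) hold for the choice*

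$$\lambda=\frac{q^T\Gamma q}{q^T\Gamma^*q},\qquad\delta=\lambda d,\qquad\gamma=\Gamma^*\delta,\qquad g^*=g+\gamma. \tag{17}$$

*Proof of Lemma 2.* The blocks $S$ agree because $\Pi w=w$ when $w$ is orthogonal to $q$. Next,

$$d^*=-H^*g-\delta=-(H^*-H)g+d-\delta.$$

The part of this vector orthogonal to $q$ is $-(q^Tg)(u-v)=\chi\|d\|(u-v)$. Its component along $q$ is determined by $\gamma^Td^*=-\delta^Tg^*=0$. This proves (16).

For the converse, (17) gives $g^{*T}d=-d^T\Gamma d+\lambda d^T\Gamma^*d=0$, so (2) holds. The range of $\Pi$ is orthogonal to $q$, so $\Pi^TH\Pi=\Pi^TH^*\Pi$. Formula (4) now follows from (12) with $X=H^*$, and the proof is complete.

The third lemma is the main step towards the upper bounds. In place of the Frobenius norm in Powell's proof, it uses a quantity that depends on the search direction as well as on the matrix. We write $\operatorname{adj}M=(\det M)M^{-1}$.

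**LEMMA 3.** *Let $E$ and $E^*$ be real symmetric matrices of finite order, partitioned like the two right-hand sides in (15). Let $\tau$ be real, and suppose that $|\alpha|$, $\|u\|$ and $|\tau|$ are at most $\omega$. If $\eta>0$ and $z=\eta\sqrt{-1}$, then*

$$\left\|\operatorname{adj}(E^*-zI)\begin{pmatrix}\tau\\u-v\end{pmatrix}\right\|\le5\eta\Big(1+\frac\omega\eta\Big)^2\left\|\operatorname{adj}(E-zI)\begin{pmatrix}1\\0\end{pmatrix}\right\|. \tag{18}$$

*Proof of Lemma 3.* Let $Z=(S-zI)^{-1}$ and $\Delta=\det(S-zI)$, and note that $\|Z\|\le1/\eta$. Block elimination gives

$$\operatorname{adj}(E^*-zI)=\Delta\begin{pmatrix}1&-u^TZ\\-Zu&(\alpha-z-u^TZu)Z+Zuu^TZ\end{pmatrix}. \tag{19}$$

The corresponding formula for $E$ shows that the norm on the right of (18) is $|\Delta|w$, where $w=(1+\|Zv\|^2)^{1/2}$.

Put $t=\omega/\eta$, so that $\|Zu\|\le t$ and $\|Z(u-v)\|\le(1+t)w$. After division by $\Delta$, the vector on the left of (18) has first component $\tau-u^TZ(u-v)$, whose modulus is at most $\eta(2t+t^2)w$. In its second component the terms of degree three in $u$ cancel, leaving

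$$-\tau Zu+(\alpha-z)Z(u-v)+(u^TZu)Zv-(u^TZv)Zu.$$

The norm of this vector is at most $\eta\{3t^2+(1+t)^2\}w$. The two bounds add to $\eta(1+4t+5t^2)w\le5\eta(1+t)^2w$, which gives (18).

## 3. The Upper Bounds

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $H^{(1)}-I$. To cover all cases we define $\sigma_i$ as the distance from $H^{(1)}-I$ to the matrices of rank less than $i$.

**THEOREM 1.** *Under conditions (8) and (9) there is a constant $C_0\ge1$, depending only on $K$, such that*

$$e_{k+1}\le C_0^k\,\pi_k\,e_1,\qquad k=1,2,\ldots, \tag{20}$$

*where $\pi_k$ is the product of the $k$ largest members of the list*

$$\sigma_1,\sigma_2,\ldots,\sigma_k,\quad e_1,e_1,\ e_2,e_2,\ \ldots,\ e_k,e_k.$$

*Proof of Theorem 1.* We may suppose that $e_{k+1}>0$. Let $V$ be the span of $d^{(1)},\ldots,d^{(k+1)}$, and let $N\le k+1$ be its dimension. We have $N\ge2$, because $\gamma^Td>0=\gamma^Td^*$. Let $P$ be the orthogonal projection onto $V$, and let $E^{(j)}$ be the restriction of $P(H^{(j)}-I)$ to $V$. For $z=\eta\sqrt{-1}$, $\eta>0$, define

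$$p_j=\|\operatorname{adj}(E^{(j)}-zI)\,d^{(j)}\|.$$

Consider iteration $j\le k$. Since $(H^*-I)q=H^*(\delta-\gamma)/\|\delta\|$, expressions (11) and (13) bound $|\alpha|$ and $\|u\|$ by $KTe_j$. Also $u-v$ is orthogonal to $\delta$, its norm is at most $\|H^*-H\|\le T$, and $\gamma^Tq\ge\|\delta\|/K$. Therefore

$$|\tau|=\frac{|(\gamma-\delta)^T(u-v)|}{\gamma^Tq}\le K^2Te_j.$$

Passing to $V$ replaces $u$ and $v$ by $Pu$ and $Pv$. This does not increase $\|u\|$, and it does not alter $u-v$, which lies in $V$ by (16). Lemmas 2 and 3 and the bound $\chi\le T$ therefore give

$$p_{j+1}\le5T\eta\,(1+K^2Te_j/\eta)^2p_j\le5K^4T^3\eta\,(1+e_j/\eta)^2p_j. \tag{21}$$

The singular values of $\operatorname{adj}(E^{(j)}-zI)$ are products of $N-1$ of the numbers $|t-z|$, where $t$ runs through the eigenvalues of $E^{(j)}$. Each such number lies between $\eta$ and $\eta+|t|$, and the $i$th singular value of $E^{(1)}$ is at most $\sigma_i$. Hence

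$$p_{k+1}\ge\eta^{N-1}\|d^{(k+1)}\|,\qquad p_1\le\eta^{N-1}\|d^{(1)}\|\prod_{i=1}^k(1+\sigma_i/\eta).$$

By (10) and (13), $\|d\|/\|x\|$ lies between $(KT)^{-1}$ and $KT$. Thus there is a constant $C_1\ge1$, depending only on $K$, such that for every $\eta>0$

$$e_{k+1}\le C_1^ke_1\,\eta^k\prod_{i=1}^k\Big(1+\frac{\sigma_i}\eta\Big)\prod_{j=1}^k\Big(1+\frac{e_j}\eta\Big)^2. \tag{22}$$

Take $\eta$ to be the $k$th largest member of the list, which is positive, and apply $1+t\le2\max(1,t)$ to each of the $3k$ factors. We obtain (20) with $C_0=8C_1$, and this proves the theorem.

Inequality (20) can be applied recursively, because the errors occur on both sides.

**THEOREM 2.** *Let conditions (8) and (9) hold. If $H^{(1)}=I$, then*

$$e_k\le(Ce_1)^{b_k},\qquad k=1,2,\ldots, \tag{23}$$

*where $C$ depends only on $K$. If $H^{(1)}-I$ has rank at most $m$, then there are constants $\kappa>0$ and $k_0$, depending only on $K$ and $m$, such that*

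$$e_k\le\exp(-\kappa b_k),\qquad k\ge k_0. \tag{24}$$

*Proof of Theorem 2.* Every member of the list in Theorem 1 is at most $K^2$. Since $e_j\le Ke_l$ for $j\ge l$, the $i$th largest member is at most $Ke_{\lceil(i-m)/2\rceil}$ when $i>m$. Put $C=C_0K^2$ and $y_k=Ce_k$. Theorem 1 gives

$$y_{k+1}\le C^my_1\prod_{j=1}^{k-m}y_{\lceil j/2\rceil},\qquad k\ge m. \tag{25}$$

Definition (5) implies $b_{k+1}=1+\sum_{j=1}^kb_{\lceil j/2\rceil}$. Therefore, when $m=0$, induction gives $y_k\le y_1^{b_k}$, and (23) follows.

For general $m$ let $l_k=-\log y_k$. We need only consider indices for which $e_k>0$. Lemma 1 bounds $l_k$ below by an increasing linear function of $k$. Hence there is an integer $k_0$, depending only on $K$ and $m$, such that

$$l_k\ge1\quad(k\ge k_0),\qquad l_1-m\log C+2\sum_{j=1}^{k_0}l_j\ge1.$$

Let $\kappa=1/b_{2k_0+2m+1}$. We claim that $l_k\ge\kappa b_{k+m}$ for all $k\ge k_0$. This is clear for $k\le2k_0+m+1$. For $k\ge2k_0+m+1$, inequality (25) and induction give

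$$l_{k+1}\ge1+\kappa\sum_{j=2k_0+1}^{k-m}b_{\lceil j/2\rceil+m}=1+\kappa\,(b_{k+m+1}-b_{2k_0+2m+1})=\kappa b_{k+m+1}.$$

The claim implies (24), so the proof is complete.

## 4. The Examples

We now show that the exponents $b_k$ are attained. The matrix $H-I$ will be tridiagonal in an orthonormal basis whose first vector is along the search direction. Each iteration removes the first off-diagonal element, which determines the ratio of successive errors, and appends two new elements of the size of the current error.

The new elements disturb the next search direction slightly, so the tridiagonal form has to be restored. The following lemma shows that this changes the elements very little. Its last step is the familiar use of the QR factorization to modify a Jacobi matrix (see Kautsky & Golub, 1983).

**LEMMA 4.** *Let $k\ge2$ and $0<\theta\le1/100$, and put $\zeta=10\theta\,2^{-k}$. Let $J$ be a symmetric tridiagonal matrix whose rows are numbered $k+1,\ldots,2k+1$. Let $a_i$ be its diagonal elements, let $\beta_i>0$ be its element in position $(i,i+1)$, and let $q_i$ be the coordinate vectors. Suppose that further numbers $\beta_k>0$ and $\tau$ are given, and that*

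$$|a_i|\le\theta\beta_{i-1}\ \ (k<i\le2k+1),\qquad\beta_i\le\theta\beta_{i-1}\ \ (k<i\le2k),\qquad|\tau|\le\theta\beta_{2k-1}. \tag{26}$$

*Then there is an orthogonal matrix $U$, whose first column is a positive multiple of $(J+\tau I)q_{2k}-\beta_kq_{k+1}$, such that $J'=U^TJU$ is tridiagonal. Its off-diagonal elements are positive, and*

$$|\log(\beta_i'/\beta_i)|\le3\zeta\ \ (k<i\le2k),\qquad|a_i'-a_i|\le8\zeta\beta_{i-1}\ \ (k+1<i\le2k+1). \tag{27}$$

*Proof of Lemma 4.* Let $J_i$ be the submatrix formed by the rows and columns numbered $i$ and above. Its absolute row sums show that $\|J_i\|\le2\theta\beta_{i-1}$. We first prove that every eigenvector $\psi$ of $J$, with eigenvalue $s$, satisfies

$$|(s+\tau)\psi_{2k}|\le\zeta\beta_k|\psi_{k+1}|. \tag{28}$$

Put $w_i=\beta_{i-1}|\psi_i|$ for $i>k$, and $w_k=0$. Let $p$ be the largest integer in $[k+1,2k]$ such that $|s|\le4\theta\beta_{p-1}$. It exists because $|s|\le\|J\|\le2\theta\beta_k$. For $k<i\le p$, row $i$ of the equation $J\psi=s\psi$ gives

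$$w_{i+1}\le5\theta w_i+\theta w_{i-1}.$$

It follows by induction that $w_p\le2^{k+1-p}w_{k+1}$. If $p=2k$, then the left-hand side of (28) is at most $5\theta w_{2k}\le\zeta w_{k+1}$, as required.

If $p<2k$, then $|s|>4\theta\beta_p$. Hence $|\tau|\le|s|/4$, and $\|J_{i+1}\|\le|s|/2$ for $p\le i<2k$. Solving the rows numbered $i+1$ and above for the corresponding components of $\psi$, we find

$$|s\psi_{i+1}|\le2\beta_i|\psi_i|,\qquad p\le i<2k.$$

For $i=p$ the right-hand side is at most $2\theta w_p$. For $i>p$ we have $\beta_i\le|s|/4$, so $|\psi_{i+1}|\le\frac12|\psi_i|$. Therefore

$$|(s+\tau)\psi_{2k}|\le\tfrac54\cdot2^{p+1-2k}\cdot2\theta w_p\le\zeta w_{k+1},$$

and (28) holds in both cases.

No eigenvector has $\psi_{k+1}=0$, because the off-diagonal elements are non-zero. Let $W$ be the symmetric matrix that has the same eigenvectors as $J$, with the eigenvalues

$$1-\frac{(s+\tau)\psi_{2k}}{\beta_k\psi_{k+1}}.$$

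Then $W$ commutes with $J$, and $\|W-I\|\le\zeta$. Taking scalar products with the eigenvectors shows that

$$-\beta_kWq_{k+1}=(J+\tau I)q_{2k}-\beta_kq_{k+1}.$$

Write $-W=UR$, where $U$ is orthogonal and $R$ is upper triangular with positive diagonal. The first column of $U$ has the required direction. Moreover $J'=U^TJU=RJR^{-1}$ is both symmetric and upper Hessenberg, so it is tridiagonal. Comparing elements in $J'R=RJ$ gives

$$\beta_i'=\beta_i\frac{R_{i+1,i+1}}{R_{ii}},\qquad a_i'=a_i+\beta_i\frac{R_{i,i+1}}{R_{ii}}-\beta_{i-1}\frac{R_{i-1,i}}{R_{i-1,i-1}},$$

where terms with indices outside the matrix are omitted.

Finally, $R_{ii}^2$ and $R_{ii}R_{i,i+1}$ are a diagonal and an off-diagonal element of a Schur complement of $R^TR=W^2$. The inverse of this complement is a principal submatrix of $W^{-2}$, so the eigenvalues of the complement lie in $[(1-\zeta)^2,(1+\zeta)^2]$. Hence $|R_{ii}-1|\le\zeta$ and $|R_{i,i+1}/R_{ii}|\le2\zeta/(1-\zeta)^2\le4\zeta$. These bounds give (27) and complete the proof.

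Next we construct the gradients, steps and matrices. The points and the function will be supplied afterwards. We fix $\vartheta=\exp(-60)$, making no attempt to obtain good constants.

**LEMMA 5.** *Let $0<\rho\le\vartheta^2/8$ and $1=\nu_1\le\nu_2\le\cdots$. In $\ell^2$ there are infinite sequences satisfying (1), (2) and (4), with $H^{(1)}=I$ and $\|d^{(1)}\|=\rho$, such that the positive numbers $D_k=\|d^{(k)}\|$ and $\omega_k=D_k^{\nu_k}$ satisfy*

$$\|H^{(k+1)}-I\|\le\tfrac1{10},\qquad\|(H^{(k+1)}-I)d^{(k)}\|\le2\omega_kD_k, \tag{29}$$

$$\tfrac14\vartheta\,\omega_{\lceil k/2\rceil}\le D_{k+1}/D_k\le4\,\omega_{\lceil k/2\rceil}. \tag{30}$$

*In $\mathbb R^n$, $n\ge2$, there are such sequences ending with $g^{(2n)}=0$, for which (29) holds when $k\le2n-1$ and (30) holds when $k\le2n-2$.*

*Proof of Lemma 5.* By Lemma 2 it is enough to choose $\alpha$ and $u$ on each iteration, and we always take $\alpha=0$. If (30) holds for the iterations before the $k$th, then $\omega_j\le D_j\le\rho$ for $j\le k$. Moreover $D_j\le4\rho D_{j-1}$ and $\omega_j\le4\rho\omega_{j-1}$ for $2\le j\le k$.

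Define $\theta_k=\vartheta\exp(50-200\cdot2^{-k})$, so that $\vartheta=\theta_2\le\theta_k<\exp(-10)$ for $k\ge2$. We maintain the following description at the start of iteration $k\ge2$. The span of the first $k$ coordinate vectors has an orthonormal basis $q_k,\ldots,q_{2k-1}$, with $q_k=d^{(k)}/D_k$. The matrix $H^{(k)}-I$ vanishes on the orthogonal complement of this span. In this basis it is tridiagonal, and its elements satisfy

$$|a_i|\le\theta_k\beta_{i-1}\ \ (k<i\le2k-1),\qquad\beta_i\le\theta_k\beta_{i-1}\ \ (k<i\le2k-2), \tag{31}$$

$$\tfrac12\vartheta\,\omega_{\lceil i/2\rceil}\le\beta_i\le2\,\omega_{\lceil i/2\rceil}\qquad(k\le i\le2k-2). \tag{32}$$

The basis and the elements are revised on every iteration.

For the first iteration let $q$ and $f$ be the first two coordinate vectors. Set $d^{(1)}=\rho q$ and $u=tf$, where $t=\vartheta\rho$. Equations (16) and (17) give $d^{(2)}=\rho t(tq+f)$, so (29) and (30) hold for $k=1$. Let $q_2$ and $q_3$ be the unit vectors along $tq+f$ and $q-tf$. Then

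$$\beta_2=\frac{t(1-t^2)}{1+t^2},\qquad a_3=-\frac{2t^2}{1+t^2},$$

so the description holds for $k=2$.

On iteration $k\ge2$ we have $v=\beta_kq_{k+1}$. Give $q_k$ the new name $q_{2k}$, let $q_{2k+1}$ be the $(k+1)$th coordinate vector, and choose

$$u=\beta_{2k-1}q_{2k-1}+\beta_{2k}q_{2k+1},\qquad\beta_{2k-1}=\omega_k,\qquad\beta_{2k}=\vartheta\omega_k. \tag{33}$$

In the basis $q_{k+1},\ldots,q_{2k+1}$, the matrix $H^*-I$ is a tridiagonal matrix $J$ with $a_{2k}=a_{2k+1}=0$. Because

$$\omega_k\le4\rho\omega_{k-1}\le\tfrac12\vartheta^2\omega_{k-1}\le\vartheta\beta_{2k-2},$$

the first two conditions of (26) hold with $\theta=\theta_k$. Also $\beta_k\le2\rho$. It follows that $\|J\|\le2\theta_k\beta_k\le1/10$ and $\|u\|\le2\omega_k\le2\theta_k\beta_k$. Thus $H^*$ is positive definite and (29) holds.

The vector $\gamma$ is a multiple of $\Gamma^*q_{2k}=q_{2k}-\Gamma^*u$. Therefore (16) gives

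$$|\tau|=\frac{|u^T\Gamma^*(u-v)|}{q_{2k}^T\Gamma^*q_{2k}}\le2\|u\|\,\|u-v\|\le8\omega_k\beta_k\le\vartheta\beta_{2k-1},$$

which is the last condition of (26). Equation (16) now reads

$$d^*=\chi D_k\{(J+\tau I)q_{2k}-\beta_kq_{k+1}\},\qquad\tfrac{10}{11}\le\chi\le\tfrac{10}9.$$

The bounds on $u=Jq_{2k}$ and $\tau$ show that $\frac12\beta_k\le D_{k+1}/D_k\le2\beta_k$. Hence (30) follows from (32).

We take the columns of the matrix $U$ of Lemma 4 as the new basis. With $\zeta_k=10\theta_k2^{-k}$, expression (27) bounds the new ratios $|a_i|/\beta_{i-1}$ and $\beta_i/\beta_{i-1}$, for $i>k+1$, by

$$(\theta_k+8\zeta_k)\exp(6\zeta_k)\le\theta_k\exp(100\cdot2^{-k})=\theta_{k+1}.$$

Thus (31) is maintained. Each $\beta_i$ is created with a value between $0.9\,\vartheta\omega_{\lceil i/2\rceil}$ and $\omega_{\lceil i/2\rceil}$. All its revisions together change its logarithm by at most $\sum_{k\ge2}3\zeta_k<0.001$, so (32) is maintained too. This completes the construction in $\ell^2$.

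In $\mathbb R^n$ we make the same choices for $k<n$, and take $u=0$ for $k\ge n$. Then $\tau=0$, and each iteration simply deletes the first row and column of the tridiagonal matrix. For $n\le k\le2n-2$ the new direction is parallel to $q_{k+1}$ and $D_{k+1}/D_k=\chi\beta_k$, so (29) and (30) continue to hold. For $k=2n-1$ we have $v=0$ and $H^*=I$, and hence $g^{(2n)}=0$. This finishes the proof.

**THEOREM 3.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le c$ and $n\ge2$. Then there are an infinitely differentiable function $F$ on $\mathbb R^n$, a Lipschitz constant $L$ for $G$ on the whole space, and a starting point with $e_1=\varepsilon$, such that conditions (8) and (9) hold with $K=2$ and $H^{(1)}=I$, and*

$$e_k\ge(c\varepsilon)^{b_k} \tag{34}$$

*for $k=1,2,\ldots,2n-1$. On $\ell^2$ there is a twice continuously differentiable function, with the same remaining properties, for which (34) holds for every $k$.*

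*Proof of Theorem 3.* Take the sequences of Lemma 5, for the moment with any admissible $\nu_k$, and define $x^{(k)}=-\sum_{j\ge k}\delta^{(j)}$. By (17) and (29), every step-length lies between $9/11$ and $11/9$. Since $D_{j+1}\le4\rho D_j$, we have

$$\tfrac12D_k\le\|x^{(k)}\|\le2D_k.$$

The gradients tend to zero, or end with zero, so $g^{(k)}=-\sum_{j\ge k}\gamma^{(j)}$. From $\delta-\gamma=\Gamma^*(H^*-I)\delta$ and (29) we deduce

$$\|g^{(k)}-x^{(k)}\|\le4\omega_kD_k.$$

We interpolate these gradients by local corrections to a quadratic, a standard device that is also used by Liu, Li & Wen (2026) and Xu & Hu (2026). Fix an infinitely differentiable function $h$ that is one near zero and vanishes on $[1,\infty)$. Define

$$F(x)=\tfrac12\|x\|^2+\sum_k\phi_k(x),\qquad\phi_k(x)=(g^{(k)}-x^{(k)})^T(x-x^{(k)})\;h\!\left(\frac{16\|x-x^{(k)}\|^2}{D_k^2}\right), \tag{35}$$

where the sum is over the indices with $D_k>0$. On the support of $\phi_k$ we have $\frac14D_k\le\|x\|\le\frac94D_k$, so the supports are disjoint. By scaling, the $j$th derivative satisfies

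$$\|\nabla^j\phi_k(x)\|\le A_j\,\omega_kD_k^{2-j},\qquad j=0,1,2,\ldots, \tag{36}$$

where $A_j$ depends only on $j$ and $h$, and not on the dimension. Let $A=\max(1,A_2,A_3)$.

In $\mathbb R^n$ the sum is finite, so $F$ is infinitely differentiable. In $\ell^2$ this holds away from the origin. Since $\omega_k\le D_k$, the sum and its first two derivatives are $O(\|x\|^3)$, $O(\|x\|^2)$ and $O(\|x\|)$. Thus in both cases $F$ has continuous second derivatives, with $F(0)=0$, $g(0)=0$ and $G(0)=I$. Further, (36) shows that $G$ has Lipschitz constant $A$, and that $\|G(x)-I\|\le A\rho$ everywhere.

Set $c=\vartheta^2/(8A)$, $\rho=\varepsilon/(2A)$ and $L=\varepsilon/\|x^{(1)}\|$. Then $\rho$ is admissible in Lemma 5, $A\rho\le\frac12$, $L\ge A$ and $e_1=\varepsilon$. Hence (8) and (9) hold with $K=2$. The gradient of $F$ at $x^{(k)}$ is $g^{(k)}$. By (2) and strict convexity, $x^{(k+1)}$ is the unique minimum on the $k$th search line. Therefore the algorithm generates exactly the constructed points.

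Now take every $\nu_k=1$ and put $y_k=\vartheta D_k/4$. Inequality (30) gives $y_{k+1}\ge y_ky_{\lceil k/2\rceil}$, so $y_k\ge y_1^{b_k}$ by (5). Consequently

$$e_k\ge\|x^{(k)}\|\ge y_k\ge\Big(\frac{\vartheta\varepsilon}{8A}\Big)^{b_k}\ge(c\varepsilon)^{b_k},$$

which proves the theorem.

Theorems 2 and 3 together give (7). The last theorem shows that, in Hilbert space, additional smoothness does not change the leading term of the rate.

**THEOREM 4.** *There are an infinitely differentiable function on $\ell^2$, with Lipschitz continuous second derivative, and a starting point, such that (8) and (9) hold with $K=2$ and $H^{(1)}=I$, the algorithm does not terminate, and*

$$\log\log\frac1{e_k}\sim\frac{(\log k)^2}{2\log2}. \tag{37}$$

*In particular the R-order of convergence is one, and there are no constants $m\ge1$, $p>1$ and $M$ such that $e_{k+m}\le Me_k^p$ for all large $k$.*

*Proof of Theorem 4.* Use the function (35) with $\nu_k=1+\log k$. The right-hand side of (36) is now $A_jD_k^{\nu_k+2-j}$, so every derivative of $\sum\phi_k$ is $o(\|x\|)$ as $x\to0$. By induction on $j$, all these derivatives exist, are continuous and vanish at the origin. Hence $F$ is infinitely differentiable.

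Let $l_k=\log\{4/(\vartheta D_k)\}$, which is at least $\log(1/e_k)$. Inequality (30) gives

$$l_{k+1}\le l_k+\nu_{\lceil k/2\rceil}\,l_{\lceil k/2\rceil}.$$

Because $2\lceil k/2\rceil\le k+1$, induction shows that $l_k\le l_1\,\nu_k^{\log_2k}\,b_k$. Thus

$$\log\log(1/e_k)\le\log b_k+O(\log k\,\log\log k).$$

In the other direction, (24) gives $\log\log(1/e_k)\ge\log b_k+\log\kappa$ for large $k$. Now (37) follows from (6).

An R-order greater than one, or an inequality $e_{k+m}\le Me_k^p$, would make $\log\log(1/e_k)$ grow at least linearly with $k$. This contradicts (37), and the proof is complete.

## 5. Discussion

In the examples the second derivative matrix is $I$ at the minimum and at every calculated point. The starting matrix is therefore also the one that Newton's method would use. If it were never updated, the errors would satisfy $e_{k+1}\le e_k^2$, and $O(\log N)$ iterations would give $N$ correct digits. With updating, (6) and (7) show that for a fixed small $\varepsilon$ the worst number of iterations, over all dimensions, is

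$$\exp\left\{(1+o(1))\sqrt{2\log2\,\log N}\right\}.$$

The loss is caused by the double entries in the list of Theorem 1. If each $e_j$ occurred only once, the recursion (25) with $m=0$ would give the exponents $2^{k-1}$ of quadratic convergence.

Theorem 1 also treats starting errors of infinite rank. Suppose that $\sigma_i\le Mi^{-p}$ for some $p>0$. By Lemma 1 the $i$th largest member of the list is $O(i^{-p})$, so

$$e_{k+1}\le(C'k^{-p})^ke_1,$$

where $C'$ depends only on $K$, $M$ and $p$. A bound on the Frobenius norm of $H^{(1)}-I$ gives $p=\frac12$, and thus the form $(A/k)^{k/2}$ mentioned in Section 1.

For every $p$ this order is already attained by a quadratic function. Take $F=\frac12\|x\|^2$ on $\ell^2$, with orthonormal vectors $q_i$, and let

$$d^{(1)}=q_1,\qquad H^{(1)}=I+\tfrac14\sum_i i^{-p}(q_i+q_{i+1})(q_i+q_{i+1})^T.$$

Then $\sigma_i\le i^{-p}$, and Lemma 2, with $\alpha=0$ and $u=0$, gives $\|d^{(k+1)}\|\ge\frac18k^{-p}\|d^{(k)}\|$. So the starting matrix decides the worst rate when its singular values decay like a power, while the non-linearity decides it when the starting error has finite rank. We have not proved that Theorem 1 is sharp for every intermediate sequence $\sigma_i$.

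These results concern the worst case with exact line searches, and they do not describe typical calculations. In $\mathbb R^n$ the lower bound is proved only for the first $2n-1$ points. Some restriction of this kind is necessary, because $n$-step quadratic convergence eventually takes over. It would be interesting to know whether the rate (37) can occur for an analytic function on Hilbert space, since the local corrections in (35) are then unavailable.
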